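\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem{openproblem}{Open Problem}
\newcommand{\cost}{\mathrm{cost}}

\title{A short proof of the fair distortion bounds for RepMatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of matching $n$ agents to $n$ items in an unknown metric space, given only how each agent ranks the items by distance. Hastings and Ramakrishnan showed that the \emph{RepMatch} mechanism with size-based promotion has max-distortion $O(n^{\log_2 3})$ and fairness ratio $O(n^2)$. We give a short, self-contained proof of this theorem. It is a single induction, showing that each cluster formed by the mechanism stays inside a ball whose radius is given by an explicit formula.

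The same argument bounds the top-$k$ distortion by $2\max\{n^{\log_2 3},kn\}$, which improves their bound of $O(k^2(n/k)^{\log_2 3})$ for intermediate $k$. If the choices that the mechanism leaves unspecified are made adversarially, this bound is tight up to a constant factor for all $n$ and $k$.
\end{abstract}

\section{Introduction}

When students are assigned to schools or tenants to apartments, the participants usually report rankings, although what matters to them is a cost such as travel time. The \emph{metric distortion} framework, introduced for voting in \cite{ABP15}, measures what is lost in this way. Costs are distances in a hidden metric space, and the distortion of a mechanism is the worst ratio between the cost of its output and the optimal cost.

The study of this ratio for minimum-cost matching began with Caragiannis et al.\ \cite{CFF+16}, who analyzed serial dictatorships. Anari, Charikar, and Ramakrishnan \cite{ACR23} then introduced \emph{RepMatch}, a deterministic mechanism that repeatedly merges clusters of agents with similar preferences. They proved that it has distortion $O(n^2)$ for the total cost.

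A small total can hide a large cost to one agent. Hastings and Ramakrishnan \cite{HR25} therefore considered the sum of the $k$ largest costs. The distortion for $k=1$ is the \emph{max-distortion}, and the worst distortion over all $k$ is the \emph{fairness ratio}. Their main theorem says that a size-based variant of RepMatch has max-distortion $O(n^{\log_2 3})$ and fairness ratio $O(n^2)$.\footnote{Theorem~1 of \cite{HR25} abbreviates $\log_2 3=1.5849\ldots$ to $1.58$, and their Corollary~6 gives the exact exponent. By Theorem~\ref{thm:lower} below, the exact exponent cannot be lowered.} Their proof gives each cluster a weight, defined by one recurrence for clusters of size at most $k$ and by another for larger clusters. One induction relates these weights to distances, and a second bounds their growth. Each induction treats the two regimes separately.

\begin{question}\label{q:main}
Is there a direct argument that treats all cluster sizes and all top-$k$ objectives in the same way?
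\end{question}

\subsection{Our Contributions}

We answer Question~\ref{q:main} with a short proof of the main theorem of \cite{HR25}, for the same mechanism and with explicit constants.

\begin{theorem}\label{thm:main}
RepMatch with size-based promotion (Algorithm~1) has max-distortion at most $2n^{\log_2 3}$ and fairness ratio at most $2n^2$.
\end{theorem}

The two regimes in \cite{HR25} arise because the top-$k$ cost is additive over clusters only while their combined size is at most $k$. We instead fix a threshold, and record how far the optimal costs exceed it. This excess is always additive. In terms of it, we can write down the radius of a ball that contains a cluster and its optimal items, using a formula that does not depend on how the cluster was formed. The proof then consists of checking that this ball survives a merge. There are no recursive weights, no size regimes, and no second induction, and $k$ enters only at the end, in the choice of threshold.

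The shorter argument also proves more. It gives top-$k$ distortion at most $2\max\{n^{\log_2 3},kn\}$ (Theorem~\ref{thm:upper}), which implies the general bound $O(k^2(n/k)^{\log_2 3})$ of \cite[Theorem~2]{HR25}. Separately, we show that our bound is tight up to a constant factor when the mechanism's arbitrary choices are made adversarially (Theorem~\ref{thm:lower}). For max-distortion in that model, this closes the gap between $\Omega(n)$ and $O(n^{\log_2 3})$ left in \cite{HR25}.

\subsection{Related work}

Our proof reuses several earlier ideas. Two come from \cite{ACR23}: a cluster's optimal items bound the distance to its representative's favorite items, and a shared favorite item links two clusters through the triangle inequality. With threshold zero, our argument is essentially their analysis of the total cost. The size-based rule and the inequality $s^{\log_2 3}+2t^{\log_2 3}\le(s+t)^{\log_2 3}$ for $s\ge t>0$ come from \cite{HR25}; we prove the inequality in one line, in place of their second-derivative computation. Expressing a top-$k$ sum through a threshold is a standard device in optimization \cite{OT03,CS19}, and enlarging one ball to absorb another that meets it is familiar from the Vitali covering lemma. Our contribution to the upper bound is the radius formula that combines these ingredients in one invariant.

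For the total cost, other mechanisms now outperform RepMatch. Charikar et al.\ \cite{CHH+26} obtain expected distortion $O(n^{\log_4 3})$, and the rounding theorem of Haqi and Oveis Gharan \cite{HO26} makes this deterministic at a polylogarithmic loss. One step in \cite{CHH+26} bounds the expected sum of the cluster widths in a variant of RepMatch with randomized promotion. Theorem~\ref{thm:main} instead concerns every execution of the size-based rule. When the metric is known to be a line, distortion $3$ is achievable for all top-$k$ objectives at once \cite{FGL+25}.

\section{Preliminaries}

\paragraph{Notation and terminology.}
An \emph{instance} consists of a set $A$ of $n\ge2$ agents, a set $B$ of $n$ items, and a ranking of $B$ for each agent. An agent's \emph{favorite $t$ items} are the first $t$ in her ranking. Throughout, we write
\[
p:=\log_2 3,\qquad\text{so that}\qquad 2^p=3\quad\text{and}\quad 1<p<2 .
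\]

\paragraph{Metric spaces.}
Distances are given by a pseudometric $d$ on $A\cup B$, so distinct points may be at distance zero. We always assume that $d$ is \emph{consistent} with the instance: if $a$ ranks $b$ before $b'$, then $d(a,b)\le d(a,b')$.

\paragraph{Cost of Matchings.}
A \emph{matching} is a bijection $M:A\to B$. The cost of agent $a$ is $d(a,M(a))$, and $\cost_k(M)$ is the sum of the $k$ largest of these costs, where $1\le k\le n$.

\paragraph{Distortion and Fairness Ratio.}
A mechanism has \emph{top-$k$ distortion} at most $\alpha$ if
\[
\cost_k(M)\le\alpha\cdot\cost_k(M^*)
\]
for every instance, every consistent $d$, every matching $M$ that the mechanism may output, and every matching $M^*$. The \emph{max-distortion} is the top-$1$ distortion. The \emph{fairness ratio}, following \cite{GHK18,HR25}, is the maximum of the top-$k$ distortions over all $k$.

\section{Distortion of RepMatch}

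The mechanism maintains a partition of the agents into \emph{clusters}, and each cluster $S$ has a \emph{representative} $r_S\in S$. We say that $S$ \emph{claims} the favorite $|S|$ items of $r_S$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1.} RepMatch with size-based promotion \cite{ACR23,HR25}.
\begin{enumerate}
\item Make every agent a cluster of her own.
\item As long as two clusters claim a common item, name them $S$ and $T$ so that $|S|\ge|T|$, and merge them into the cluster $S\cup T$ with representative $r_S$.
\item Match the agents of each cluster, in any way, to the items that the cluster claims.
\end{enumerate}}}
\end{center}

There are at most $n-1$ merges. Afterwards the claimed sets are disjoint and their sizes add up to $n$, so the output is a matching. Our upper bounds hold however the arbitrary choices are made.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
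For every $1\le k\le n$, Algorithm~1 has top-$k$ distortion at most $2\max\{n^p,kn\}$.
\end{theorem}

This bound equals $2n^p$ for $k=1$ and never exceeds $2n^2$, so it implies Theorem~\ref{thm:main}. It also implies the general bound of \cite{HR25}, because $n^p$ and $kn$ are both at most $k^2(n/k)^p$.\footnote{The proof of that bound in the October 2025 version of \cite{HR25} uses $|T|\le k(|T|/k)^p$ for $|T|\le k$, which fails when $|T|<k$. The cases $k=1$ and $k=n$ are unaffected, and Theorem~\ref{thm:upper} confirms the stated bound for all $k$.}

Fix a consistent $d$, an output $M$ of the algorithm, any matching $M^*$, and a threshold $\tau\ge0$. Define the \emph{excess} and the \emph{radius} of a set $S$ of agents by
\[
E(S):=\sum_{a\in S}\max\{d(a,M^*(a))-\tau,\,0\},
\qquad
R(S):=|S|^p\,\tau+|S|\,E(S).
\]

\begin{lemma}\label{lem:ball}
Every agent $a$ satisfies $d(a,M(a))\le 2R(A)$.
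\end{lemma}

\begin{proof}
Let the \emph{ball} of a cluster $S$ be the set of points within distance $R(S)$ of $r_S$. We show that the algorithm maintains the following invariant.
\begin{equation}\label{eq:inv}
\text{The ball of each cluster $S$ contains $S\cup M^*(S)$.}\tag{$*$}
\end{equation}
Such a ball contains at least $|S|$ items. By consistency, it therefore contains the favorite $|S|$ items of its center, which are the items that $S$ claims. So if $a$ ends in the cluster $S$, then $a$ and $M(a)$ both lie in the ball of $S$, and $d(a,M(a))\le2R(S)\le2R(A)$.

\paragraph{Establishing the invariant.}
It holds initially, since $R(\{a\})\ge d(a,M^*(a))$. Suppose that clusters $S$ and $T$, of sizes $s\ge t$, merge because both claim the item $b$. Then $b$ lies in both balls, so every point $x$ in the ball of $T$ satisfies
\[
d(r_S,x)\le d(r_S,b)+d(b,r_T)+d(r_T,x)\le R(S)+2R(T).
\]
Hence both balls lie within distance $R(S)+2R(T)$ of the new representative $r_S$. This preserves \eqref{eq:inv}, because
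\begin{align*}
R(S)+2R(T)&=(s^p+2t^p)\,\tau+s\,E(S)+2t\,E(T)\\
&\le(s+t)^p\,\tau+(s+t)\bigl(E(S)+E(T)\bigr)=R(S\cup T).
\end{align*}
Here we used $2t\le s+t$ and $s^p+2t^p\le(s+t)^p$. The latter holds since $(s+t)^p-s^p$ increases with $s$ and equals $2t^p$ at $s=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\tau$ to be the $k$th largest of the agents' costs in $M^*$, so that $\cost_k(M^*)=k\tau+E(A)$. By Lemma~\ref{lem:ball},
\[
\cost_k(M)\le 2kR(A)=2\bigl(n^p\cdot k\tau+kn\cdot E(A)\bigr)\le2\max\{n^p,kn\}\cdot\cost_k(M^*).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The guarantee for general norms, which \cite{HR25} derive from the fairness ratio through a cited majorization result, also follows directly from the lemma.

\begin{corollary}\label{cor:norm}
Let $c$ and $c^*$ be the vectors of agents' costs in $M$ and $M^*$. Then $f(c)\le2n^2f(c^*)$ for every monotone symmetric norm $f$ on $\mathbb R^n$.
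\end{corollary}

\begin{proof}
Let $\mu$ be the mean entry of $c^*$. With $\tau=0$, Lemma~\ref{lem:ball} bounds each entry of $c$ by $2n^2\mu$, so $f(c)\le2n^2f(\mu,\dots,\mu)$. The vector $(\mu,\dots,\mu)$ is the average of the cyclic shifts of $c^*$, so its norm is at most $f(c^*)$.
\end{proof}

\subsection{Lower Bounds}

We now show that the short proof loses only a constant factor. As in \cite{HR25}, an adversary makes the choices that Algorithm~1 leaves open: the order of the merges, the representative when sizes are equal, and the final assignment within each cluster. The $\Omega(kn)$ part of the next theorem is \cite[Theorem~3]{HR25}. Our construction gives both parts.

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $1\le k\le n$, there are an instance with a consistent line metric, an output $M$ of some execution of Algorithm~1, and a matching $M^*$ such that
\[
\cost_k(M)\ge\tfrac1{18}\max\{n^p,kn\}\cdot\cost_k(M^*)>0 .
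\]
\end{theorem}

\begin{proof}
We arrange for two balls to just touch at every merge. Let $m=2^\ell$ be the largest power of two that is at most $n$, and let $\lambda\ge1$ be a parameter.

\paragraph{Construction.}
A \emph{block} of level $0$ is an interval of positive length with an agent at its left end and an item at its right end. A block of level $j+1$ consists of a \emph{left block} of level $j$ and some length $L$, then an empty gap of length $\lambda L$, then a \emph{right block} of level $j$ and length $\lambda L$. We call these two blocks \emph{siblings}. The right sibling is a copy of the left one scaled by $\lambda$.

Take a block of level $\ell$, the \emph{root}, whose leftmost level-$0$ block has length $1$ (see Figure~\ref{fig:cantor}). To its right, place the remaining $n-m$ agents and items in collocated pairs, with each pair at a different point. Agents rank items by distance and break ties toward the left.

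\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.5]
\draw[gray!60] (0,0)--(27,0);
\foreach \x in {0,2,6,8,18,20,24,26}{
  \draw[very thick] (\x,0)--(\x+1,0);
  \node[circle,fill=magenta,inner sep=1.8pt] at (\x,0) {};
  \node[circle,fill=black,inner sep=1.8pt] at (\x+1,0) {};
}
\foreach \x in {0,3,6,9,18,21,24,27}{\node[below=3pt] at (\x,0) {\footnotesize $\x$};}
\end{tikzpicture}
\caption{For $\lambda=1$, the blocks are the intervals in the construction of the Cantor set. Here $\ell=3$, agents are magenta, items are black, and thick segments show $M^*$.}\label{fig:cantor}
\end{figure}

\paragraph{Execution of Algorithm 1.}
For every block $[x,x+L]$, the interval $(x-L,x)$ contains no item. This is clear for the root and for right blocks. A left block inherits the property from its parent, which is longer and has the same left end. For the same reason, a left block has no item at $x-L$.

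Suppose that the agents of a level-$j$ block $[x,x+L]$ form a cluster represented by the agent at $x$. Exactly $2^j-1$ items are at distance less than $L$ from her. So the cluster also claims one item at distance exactly $L$. For a left block, this is the item at $x+L$. For a right block, the tie-breaking rule selects the item at $x-L$. Thus two sibling clusters both claim the rightmost item of the left sibling. They have equal sizes, so they may merge and keep the left representative.

Proceeding level by level, the algorithm can turn the root into one cluster. That cluster claims the $m$ items of the root, and each remaining agent claims the item collocated with her, so merging stops. Let $M$ match the agents in each half of the root to the items in the other half.

\paragraph{Comparing the costs.}
In $M$, all $m$ agents of the root cross its central gap, which has length $\lambda(1+2\lambda)^{\ell-1}$. Since $\min\{k,m\}\ge k/2$,
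\[
\cost_k(M)\ge\tfrac k2\,\lambda(1+2\lambda)^{\ell-1}.
\]
Let $M^*$ match the two ends of each level-$0$ block, as well as each collocated pair. Its total cost is $(1+\lambda)^\ell$. If $\lambda=1$, no agent's cost in $M^*$ exceeds $1$, and so
\[
\frac{\cost_k(M)}{\cost_k(M^*)}\ge\frac{3^{\ell-1}}2=\frac{m^p}6\ge\frac{n^p}{18}.
\]
For general $\lambda$, the ratio is at least $\frac k2\lambda(1+2\lambda)^{\ell-1}/(1+\lambda)^\ell$, which tends to $km/4>kn/8$ as $\lambda\to\infty$. Taking the better of $\lambda=1$ and a sufficiently large $\lambda$ proves the theorem.
\end{proof}

\section{Discussion}

Under worst-case choices, Algorithm~1 has top-$k$ distortion $\Theta(\max\{n^p,kn\})$. The two terms correspond to the two terms of the radius: $n^p$ comes from optimal costs that are spread evenly, and $kn$ from optimal costs that are concentrated on a few agents. In particular, the distortion has the same order as the max-distortion for all $k\le n^{p-1}$.

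Our lower bound concerns particular executions of one mechanism. It leaves intact the possibility, raised in \cite{HR25}, that more careful choices do better.

\begin{openproblem}
Can the choices left open by Algorithm~1 be made, using only the rankings, so that its max-distortion is $O(n)$?
\end{openproblem}

\end{document}
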